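\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\Large\scshape\filcenter}{\thesection.}{0.7em}{}
\titleformat{\subsection}{\normalfont\large\itshape}{\thesubsection.}{0.6em}{}
\theoremstyle{plain}
\newtheorem{theorem}{\scshape Theorem}
\newtheorem{lemma}{\scshape Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\scshape Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Uniform Inference for\\ Overidentified Local Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.88\textwidth}
\small
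\noindent\textsc{Abstract.}\quad
Local projections can be made more precise by using extra lags as instruments. \citet{GWX} show that the resulting Wald statistic for an impulse response is asymptotically chi-square, uniformly over persistence and under local misspecification. We give a short proof. The statistic is a continuous function of three tight sample moments. In any weak limit, the persistent variables supply exactly as many moment conditions as free coefficients. They therefore drop out, and a Gaussian linear model remains. The only limit theorems needed are the ergodic theorem and the central limit theorem for stationary martingale differences. The argument weakens mixing to ergodicity, and it avoids a step of the original proof that can fail under asymmetric conditional heteroskedasticity.
\end{minipage}
\end{center}

\section{Introduction}

Impulse responses are often estimated from series whose largest autoregressive roots cannot be told apart from one. Confidence sets should then be valid uniformly over persistence. For the local projections (LPs) of \citet{Jorda}, such a result is due to \citet{MP}, who add one lag to the regression and estimate it by ordinary least squares (OLS).

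\citet{GWX}, henceforth GWX, use deeper lags as instruments and estimate the LP by the optimally weighted generalized method of moments (GMM). Their main result (Theorem~2, which contains their Theorem~1) is that the Wald statistic has a uniform chi-square limit, even if the underlying vector autoregression (VAR) is locally misspecified. Their proof is the only one we know of. It splits the lags into a stable and a persistent block, argues that the design and weighting matrices are both nearly block diagonal, and carries the errors through two block inversions. It draws on three limit theorems for near-epoch dependent arrays \citep{Andrews,deJong,deJongDavidson} and on a recursively defined representation of the misspecified regression.

This paper gives a simpler proof, based on three observations. First, the weighting matrix need not be block diagonal. If one passes to a weak limit before inverting anything, the persistent block is exactly identified and can be minimized out of the GMM criterion, whatever weights it carries. Second, along a convergent parameter sequence the stable block approaches one fixed stationary process, so no limit theory for arrays is needed. Third, truncating the inverse of the error filter turns the misspecified VAR into a longer VAR with a negligible error, for any number of added lags.

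The first observation also closes a gap: under the assumptions of GWX, the weighting matrix can fail to be asymptotically block diagonal (Remark~\ref{rem:cross}). The second removes the mixing assumption.

\textbf{Literature}. We keep the rotation of the lags and the classification of roots along subsequences used by GWX; see \citet{SSW} for the first device and \citet{ACG} for the second. Our moment bound for the levels and our bound for the long lags of the covariance estimator also follow GWX, and are proved again here. Local misspecification of this type was studied for OLS by \citet{MPQW}.

The other ingredients are classical. \citet{NW} express the Wald statistic as a difference of GMM criteria. \citet{AS} show that an exactly identified block of moments leaves the other estimates unchanged. GWX use that fact to partial out controls in their Proposition~1; our contribution is to apply it to the persistent block in the limit. Regrouping a multi-step score by the date of the innovation appears in \citet{West}, \citet{DW} and \citet{Xu}. GWX truncate an autoregressive expansion in a scalar example on VAR estimators.

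\textbf{Outline}. Section~\ref{sec:model} defines the estimator. Sections~\ref{sec:uniform} and~\ref{sec:local} state the results for correct and locally misspecified models. The appendix contains complete proofs.

\textbf{Notation}. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|x\|_a=(\E|x|^a)^{1/a}$. For a sequence $f_t$, let $\|f\|_{a,T}=(T^{-1}\sum_t\E|f_t|^a)^{1/a}$, where $t$ runs over the sample. The vector $\nu_k$ is column $k$ of $I_K$, and $J_p=[I_K,0,\dots,0]$ is $K\times Kp$. Constants $C$ do not depend on $t$, $T$ or the parameter.

\section{The overidentified local projection}\label{sec:model}

\subsection{Model and parameter of interest}

The $K$-dimensional data $y_1,\dots,y_T$ follow
\begin{equation}\label{eq:var}
A(L)y_t=u_t,\qquad A(L)=I_K-A_1L-\dots-A_dL^d .
\end{equation}
The responses $\beta_i\in\mathbb R^K$ of the first variable are defined by the power series $\sum_{i\ge0}\beta_i'z^i=\nu_1'A(z)^{-1}$. We fix a horizon $h\ge1$ and integers $q\ge p\ge\max(d,2)$. With $Y_{t,j}=(y_t',\dots,y_{t-j+1}')'$, the LP has outcome $y_{1,t+h}$, regressors $Y_{t,p}$ and instruments $Y_{t,q}$.

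\subsection{Weighting and standard errors}

Let $\widehat e_t$ be the residual from a first-step OLS regression of $y_{1,t+h}$ on $Y_{t,p_0}$. The heteroskedasticity and autocorrelation consistent (HAC) matrix is
\[
\widehat\Omega=\sum_{|j|\le b_T}k(j/b_T)\widehat\Gamma(j),\qquad
\widehat\Gamma(j)=\widehat\Gamma(-j)'=T^{-1}\sum_{t=q+j}^{T-h}Y_{t,q}Y_{t-j,q}'\widehat e_t\widehat e_{t-j}\quad(j\ge0).
\]
The kernel is bounded, symmetric and continuous at zero, with $k(0)=1$. The bandwidth satisfies $b_T\to\infty$ and $b_T=o(T^{1/2})$. Put $\widehat\Sigma_{p,q}=T^{-1}\sum_{t=q}^{T-h}Y_{t,p}Y_{t,q}'$ and $\widehat m=T^{-1}\sum_{t=q}^{T-h}Y_{t,q}y_{1,t+h}$. The estimator and its estimated variance are
\begin{equation}\label{eq:gmm}
\widehat\beta=J_p(\widehat\Sigma_{p,q}\widehat\Omega^{-1}\widehat\Sigma_{p,q}')^{-1}\widehat\Sigma_{p,q}\widehat\Omega^{-1}\widehat m,
\qquad
\widehat V=J_p(\widehat\Sigma_{p,q}\widehat\Omega^{-1}\widehat\Sigma_{p,q}')^{-1}J_p'.
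\end{equation}

GWX describe the first step with $p_0=d+1$ in their Section~2.2, but use $p_0=p$ in the proof of their Lemma~3. The two agree at their recommended choice $p=d+1$, and we treat both. In the one case $p_0=d+1>p$, it is understood that $\Sigma_u=\E u_tu_t'$ is nonsingular, since otherwise \eqref{eq:var} makes the first-step regressors exactly collinear.

\section{Uniform inference}\label{sec:uniform}

\begin{assumption}[Parameter space]\label{as:par}
$A(L)=B(L)(I_K-DL)$, where $D=\diag(\rho_1,\dots,\rho_K)$, $|\rho_k|\le1$, and $B(L)=I_K-B_1L-\dots-B_{d-1}L^{d-1}$. For fixed $C<\infty$ and $c\in(0,1)$, the companion matrix $\mathbf B$ of $B(L)$ satisfies $|\mathbf B^i|\le C(1-c)^i$ for all $i\ge1$.
\end{assumption}

Let $\mathcal P$ be the set of such pairs $(D,B)$, or any subset of it. As in GWX, the data are generated from $y_0$ by
\begin{equation}\label{eq:levels}
y_t=Dy_{t-1}+\xi_t,\qquad \xi_t=B(L)^{-1}u_t .
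\end{equation}
Put $\tau_k=\sum_{\ell=0}^{T-1}\rho_k^{2\ell}$, $\Lambda=\diag(\tau_1,\dots,\tau_K)$ and $\F_t=\sigma(y_0,u_i:i\le t)$.

\begin{assumption}[Innovations]\label{as:u}
(i) $\E(u_t\mid\F_{t-1})=0$. (ii) $\{u_t\}$ is strictly stationary and ergodic, and $\|u_t\|_8<\infty$. (iii) $\|\Lambda^{-1/2}y_0\|_8\le C$.
\end{assumption}

GWX require more than eight moments and a rate of $\alpha$-mixing. Since mixing implies ergodicity, their assumption implies ours. Here, as there, uniformity is over $(D,B)$ for a given innovation process.

\subsection{Rotated lags}

For $j\ge2$, define the nonsingular matrix $H_j$ by
\[
X_{t,j}:=H_jY_{t,j}=\bigl(\xi_t',\dots,\xi_{t-j+2}',(\Lambda^{-1/2}y_{t-j+1})'\bigr)'.
\]
Because $y_t$ enters only through $\xi_t=y_t-Dy_{t-1}$, we have $J_jH_j'=J_j$. Thus the coefficient on $y_t$ in a linear combination of $Y_{t,j}$ is the coefficient on $\xi_t$ after rotation. Write $\check\Sigma_{p,q}=H_p\widehat\Sigma_{p,q}H_q'$ and $\check\Omega=H_q\widehat\Omega H_q'$.

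\subsection{Wald statistic}

The last condition is Assumption~3 of GWX.

\begin{assumption}[Nonsingularity]\label{as:ns}
For each $\varepsilon>0$ there is $\underline c>0$ with
\[
\liminf_{T\to\infty}\inf_{(D,B)\in\mathcal P}\mathbb P_{D,B}\bigl\{\lambda_{\min}(\check\Sigma_{p,p})\ge\underline c,\ \lambda_{\min}(\check\Omega)\ge\underline c\bigr\}\ge1-\varepsilon .
\]
\end{assumption}

For a fixed $g\times K$ matrix $G$ of rank $g$, let
$W_T(\beta)=T(\widehat\beta-\beta)'G'(G\widehat VG')^{-1}G(\widehat\beta-\beta)$.

\begin{theorem}[Correct specification]\label{th:one}
Let $q\ge p\ge\max(d,2)$ and $p_0\in\{p,d+1\}$. Under Assumptions~\ref{as:par}--\ref{as:ns},
\begin{equation}\label{eq:unif}
\sup_{(D,B)\in\mathcal P}\ \sup_{x\in\mathbb R}\ \bigl|\mathbb P_{D,B}\{W_T(\beta_h)\le x\}-\mathbb P\{\chi^2_g\le x\}\bigr|\to0 .
\end{equation}
\end{theorem}

The reason is a count. After rotation, the regressors and the instruments each contain one copy of each persistent level, however large $q-p$ is. These levels are asymptotically orthogonal to all other rotated variables. Their coefficients can therefore move their own moment conditions to any value without disturbing the rest.

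\section{Inference under local misspecification}\label{sec:local}

Now replace $u_t$ in \eqref{eq:var} and \eqref{eq:levels} by $\widetilde u_t=\Pi_T(L)u_t$, where
\begin{equation}\label{eq:Pi}
\Pi_T(z)=\Bigl\{\prod_{j=1}^m(I_K-T^{-\zeta_{AR}}\Phi_jz)\Bigr\}^{-1}\prod_{j=1}^n(I_K+T^{-\zeta_{MA}}\Theta_jz).
\end{equation}
The orders $m,n$ and the matrices $\Phi_j,\Theta_j$ are fixed, and $\bar\zeta=\min(\zeta_{AR},\zeta_{MA})>0$. The true responses are given by $\sum_{i\ge0}\beta_{i,T}'z^i=\nu_1'A(z)^{-1}\Pi_T(z)$.

\begin{theorem}[Local misspecification]\label{th:two}
Let $s\ge0$, $q\ge p=d+s\ge2$ and $\bar\zeta>1/(2s+2)$. Suppose that Assumptions~\ref{as:par}--\ref{as:ns} hold in the model with errors $\widetilde u_t$. If $p_0=p$, then \eqref{eq:unif} holds with $\beta_{h,T}$ in place of $\beta_h$. The same is true for $p_0=d+1$ if $s\le1$ or, more generally, if $b_TT^{-2\bar\zeta}\to0$.
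\end{theorem}

The first assertion is Theorem~2 of GWX, for the first step used in their proof and over their whole range of $s$, $\bar\zeta$ and $b_T$. The bandwidth condition in the second assertion binds only if $s\ge2$ and $\bar\zeta<1/4$. We do not claim that it is sharp, but Remark~\ref{rem:first} shows that the conclusion can fail without it.

\section{Conclusion}

Uniform validity of the overidentified LP rests on the exact identification of its persistent block. Beyond tightness and nonsingularity, one needs no information about the rows of the HAC matrix that belong to that block. The remaining work concerns a single stationary ergodic process.

\appendix
\titleformat{\section}{\normalfont\large\scshape\filcenter}{Appendix \thesection.}{0.7em}{}
\numberwithin{equation}{section}

\section{Proofs of Theorems \ref{th:one} and \ref{th:two}}

Besides the basic theory of weak convergence, we use three classical results.
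\begin{itemize}
\item \emph{Ergodic theorem.} Averages of a stationary, ergodic, integrable sequence converge in $L^1$ to its mean.
\item \emph{Martingale central limit theorem} (\citealp{Bill}, with the Cram\'er--Wold device). If $\mu_t$ are stationary, ergodic, square-integrable martingale differences, then $T^{-1/2}\sum_{t=1}^T\mu_t\dto N(0,\E\mu_t\mu_t')$.
\item \emph{Burkholder's inequality} (\citealp[Theorem~2.10]{HH}, followed by Minkowski's inequality). Martingale differences satisfy $\|\sum_t\mu_t\|_8^2\le C\sum_t\|\mu_t\|_8^2$.
\end{itemize}

We work in the setting of Theorem~\ref{th:two}. By P\'olya's theorem, it suffices to show that every sequence of parameters in $\mathcal P$, with sample sizes $T\to\infty$, has a subsequence along which $W_T(\beta_{h,T})\dto\chi^2_g$. As $\mathcal P$ is bounded, we assume from now on that $(D,B)$ converges and that $T$ is large.

Call $k$ \emph{persistent} if $|\rho_k|\to1$, and let $\bar y_t$ collect $\tau_k^{-1/2}y_{k,t}$ over the persistent $k$. Reorder the last $K$ rows of $H_p$ and $H_q$ so that
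\[
X_t:=X_{t,p}=\begin{pmatrix}X_t^0\\ \bar y_{t-p+1}\end{pmatrix},\qquad
Z_t:=X_{t,q}=\begin{pmatrix}Z_t^0\\ \bar y_{t-q+1}\end{pmatrix}.
\]
The lower blocks have the same dimension, possibly zero. Since $p\ge2$, the first $K$ entries of $X_t^0$ are $\xi_t$. Define
\[
e_t=\sum_{i=1}^h\beta_{h-i,T}'u_{t+i},\qquad \epsilon_j=T^{-(j-d+1)\bar\zeta}.
\]
In each case of the theorem, $T^{1/2}\epsilon_p\to0$ and $b_T\epsilon_{p_0}\to0$. Lemma~\ref{lem:reg} below provides a nonrandom coefficient $\theta_p$ with $J_p\theta_p=\beta_{h,T}$. The three sample moments are
\[
S_T=\check\Sigma_{p,q}=T^{-1}\sum_{t=q}^{T-h}X_tZ_t',\qquad
\Omega_T=\check\Omega,\qquad
v_T=T^{-1/2}\sum_{t=q}^{T-h}Z_t(y_{1,t+h}-\theta_p'X_t).
\]

\subsection{Proof of Theorem \ref{th:two}}

\begin{proof}
We use one least-squares identity twice. If $V$ is positive definite and $R$ has full row rank, then
\begin{equation}\label{eq:ls}
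\min\{x'V^{-1}x:Rx=b\}=b'(RVR')^{-1}b,
\end{equation}
with the minimum attained at $x=VR'(RVR')^{-1}b$.

\emph{Step 1: the statistic.} Let $\mathcal U$ be the open set of triples $(S,\Omega,v)$ in which $S$ has full row rank and the symmetric matrix $\Omega$ is positive definite. On $\mathcal U$, put $V=(S\Omega^{-1}S')^{-1}$ and $\widehat a=VS\Omega^{-1}v$, and define the continuous function
\[
w(S,\Omega,v)=(GJ_p\widehat a)'(GJ_pVJ_p'G')^{-1}GJ_p\widehat a .
\]
At $(S_T,\Omega_T,v_T)$, equation \eqref{eq:gmm} and $J_pH_p'=J_p$ give $J_p\widehat a=T^{1/2}(\widehat\beta-\beta_{h,T})$ and $J_pVJ_p'=\widehat V$. Hence $W_T(\beta_{h,T})=w(S_T,\Omega_T,v_T)$ whenever this triple is in $\mathcal U$. The criterion $Q(a)=(v-S'a)'\Omega^{-1}(v-S'a)$ equals $Q(\widehat a)+(a-\widehat a)'V^{-1}(a-\widehat a)$, so by \eqref{eq:ls},
\begin{equation}\label{eq:dist}
w(S,\Omega,v)=\min_{a:\,GJ_pa=0}Q(a)-\min_aQ(a).
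\end{equation}

\emph{Step 2: the limit.} By Lemma~\ref{lem:lim} and Prokhorov's theorem, along a subsequence $(S_T,\Omega_T,v_T)\dto(S,\Omega,v)$, where
\[
S=\begin{pmatrix}S_0&0\\0&M\end{pmatrix},\qquad
\Omega=\begin{pmatrix}\Omega_0&\ast\\ \ast&\ast\end{pmatrix},\qquad
v=\begin{pmatrix}v_0\\v_1\end{pmatrix},\qquad v_0\sim N(0,\Omega_0).
\]
Here $S_0$ and $\Omega_0$ are nonrandom and $M$ is square. We will not need the law of $M$, $v_1$ or the starred blocks.

By Lemma~\ref{lem:reg}(i), $X_t=RZ_t$ with $R$ bounded, so $\check\Sigma_{p,p}=S_TR'+o_p(1)$. The smallest singular value of $S_T$ is therefore at least $\lambda_{\min}(\check\Sigma_{p,p})/C-o_p(1)$. Assumption~\ref{as:ns} and the portmanteau theorem now show that $(S,\Omega,v)\in\mathcal U$ almost surely. By the continuous mapping theorem, $W_T(\beta_{h,T})\dto w(S,\Omega,v)$.

\emph{Step 3: removing the persistent block.} Since the limit lies in $\mathcal U$, $M$ is invertible, $S_0$ has full row rank and $\Omega_0$ is positive definite. Split $a$ into $(a_0,a_1)$. The blocks of $v-S'a$ are $v_0-S_0'a_0$ and $v_1-M'a_1$. The second takes every value as $a_1$ varies, so \eqref{eq:ls} with $R=[I,0]$ gives
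\[
\min_{a_1}Q(a)=\bigl|\Omega_0^{-1/2}v_0-\Omega_0^{-1/2}S_0'a_0\bigr|^2 .
\]
The constraint $GJ_pa=0$ places $g$ independent restrictions on $a_0$ and none on $a_1$. Thus \eqref{eq:dist} is the difference of the squared distances from the standard normal vector $\Omega_0^{-1/2}v_0$ to two fixed nested subspaces whose dimensions differ by $g$. Its law is $\chi^2_g$.
\end{proof}

The next two remarks are not used in the proofs.

\begin{remark}[The starred blocks need not vanish]\label{rem:cross}
Lemma~4(iii) of GWX asserts that the off-diagonal blocks of $\Omega_T$ are $o_p(1)$. Take $K=d=h=1$, $p=2$, $q=3$, and the random walk $y_t=y_{t-1}+u_t$ with $y_0=0$. Let $u_t=\eta_t(2+\eta_{t-1})$, where the $\eta_t$ are independent fair signs. These are bounded, stationary, one-dependent martingale differences with variance $5$. For $j=2,3$, the functional central limit theorem gives $\check\Sigma_{j,j}\dto5\diag(I_{j-1},\int_0^1\mathcal B^2)$, where $\mathcal B$ is a Brownian motion. By the proof of Lemma~\ref{lem:hac}, $\Omega_T=T^{-1}\sum_tZ_tZ_t'u_{t+1}^2+o_p(1)$. As $u_{t+1}^2\ge1$, the bounds of Assumption~\ref{as:ns} hold at this parameter. But $\E(u_tu_{t+1}^2\mid\F_{t-2})=8$, so
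\[
(\Omega_T)_{13}=8T^{-3/2}\sum_ty_{t-2}+o_p(1)\dto8\sqrt5\int_0^1\mathcal B,
\]
which is nonzero almost surely. Step~3 explains why the theorem holds nonetheless.
\end{remark}

\begin{remark}[A first step with too few lags]\label{rem:first}
Take $K=d=h=1$ and $\mathcal P=\{D=0\}$. Let $(1-\phi L)^3y_t=u_t$, with $\phi=T^{-1/30}$ and $u_t$ independent $N(0,1)$. Choose $p=q=16$, so that $\bar\zeta=1/30>1/(2s+2)$. Use $p_0=2$, the Bartlett kernel and $b_T=\lfloor T^{2/5}\rfloor$. For a scalar series $f_t$, set to zero outside the sample, the HAC estimator is the squared seminorm
\[
\mathcal H(f)=\frac1{Tb_T}\sum_{i\in\mathbb Z}\Bigl(\sum_{t=i+1}^{i+b_T}f_t\Bigr)^2\ \ge\ \frac{b_T}2\Bigl(T^{-1}\sum_tf_t\Bigr)^2,
\]
where the bound is the Cauchy--Schwarz inequality.

Assumption~\ref{as:ns} holds. Indeed, $\Sigma:=\E Z_tZ_t'\to I$, $S_T=I+o_p(1)$, and $\widehat e_t=u_{t+1}+Z_t'\delta$ with $\delta=o_p(1)$. Write $Z_t\widehat e_t=Z_tu_{t+1}+\Sigma\delta+(Z_tZ_t'-\Sigma)\delta$. The first term has HAC matrix $I+o_p(1)$. The second adds a positive semidefinite matrix and cross terms of order $O_p(b_TT^{-1/2})$. The third has HAC matrix $o_p(1)$, because $Z_tZ_t'-\Sigma$ has uniformly summable autocovariances. The triangle inequality gives $\lambda_{\min}(\Omega_T)\ge1-o_p(1)$.

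By the Yule--Walker equations, the first-step coefficient on $y_t$ is $\widetilde\beta=(3\phi-3\phi^5)/(1-\phi^6)+O_p(T^{-1/2})$. In contrast, $\widehat\beta=3\phi+O_p(T^{-1/2})$ and $\beta_{1,T}=3\phi$. The series $f_t=J_pS_T^{-1}Z_t\widehat e_t$ satisfies $T^{-1}\sum_tf_t=\widehat\beta-\widetilde\beta$. Hence $\widehat V=\mathcal H(f)\ge\{9/2+o_p(1)\}T^{1/15}$, and $W_T(\beta_{1,T})\to0$ in probability.
\end{remark}

\subsection{Auxiliary lemmas}

\begin{lemma}[Moments and regression form]\label{lem:reg}
Fix $j\ge\max(d,2)$.

\textup{(i)} $\|X_{t,j}\|_8+\|e_t\|_8\le C$ for $j-1\le t\le T$. For fixed $j'\ge j$, $X_{t,j}=RX_{t,j'}$ with a nonrandom matrix $R$ satisfying $I\preceq RR'\preceq CI$.

\textup{(ii)} There is a nonrandom $\theta_j$ with $J_j\theta_j=\beta_{h,T}$ such that
\[
y_{1,t+h}=\theta_j'X_{t,j}+e_t+r_{t,j},\qquad\|r_{t,j}\|_8\le C\epsilon_j .
\]
\end{lemma}

\begin{lemma}[HAC matrix]\label{lem:hac}
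For $j\ge0$, let $\Gamma_T(j)=\Gamma_T(-j)'=T^{-1}\sum_{t=q+j}^{T-h}Z_tZ_{t-j}'e_te_{t-j}$. Then $\Omega_T=\sum_{|j|<h}\Gamma_T(j)+o_p(1)$.
\end{lemma}

\begin{lemma}[Limits]\label{lem:lim}
\textup{(i)} The triple $(S_T,\Omega_T,v_T)$ is tight.
\textup{(ii)} The upper-left blocks of $S_T$ and $\Omega_T$ converge in probability to nonrandom $S_0$ and $\Omega_0$, and the upper block of $v_T$ converges in law to $N(0,\Omega_0)$.
\textup{(iii)} The off-diagonal blocks of $S_T$ are $o_p(1)$.
\end{lemma}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By \eqref{eq:Pi}, for a small $c_1>0$ both $\Pi_T(z)$ and $\Pi_T(z)^{-1}$ are analytic and uniformly bounded on $|z|\le c_1T^{\bar\zeta}$, and they equal $I_K$ at zero. By Cauchy's estimate, their $i$th Taylor coefficients are at most $C(c_1T^{\bar\zeta})^{-i}$ in norm. The $i$th coefficient of $B(z)^{-1}$ is a block of $\mathbf B^i$. Since $(D,B)$ converges, each $\beta_{i,T}$ has a limit $\beta_i^*$, and for some $\varrho<1$,
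\begin{equation}\label{eq:ma}
\xi_t=\sum_{i\ge0}C_{i,T}u_{t-i},\qquad|C_{i,T}|\le C\varrho^i,\qquad\text{each $C_{i,T}$ converges.}
\end{equation}

(i) It follows that $\xi_t$ and $e_t$ are bounded in $L^8$. For the levels,
\[
y_{k,t}=\rho_k^ty_{k,0}+\sum_{i\ge0}\nu_k'C_{i,T}\sum_{\ell=0}^{t-1}\rho_k^\ell u_{t-i-\ell}.
\]
By Burkholder's inequality, each inner sum has $L^8$ norm at most $C\tau_k^{1/2}$. With Assumption~\ref{as:u}(iii), this bounds $\|X_{t,j}\|_8$. For $j'=j+1$, equation \eqref{eq:levels} gives $R=\diag(I,[\Lambda^{-1/2},D])$. Then $I\preceq RR'\preceq2I$, because $1-\rho_k^2\le\tau_k^{-1}\le1$. For larger $j'$, multiply such matrices.

(ii) Let $P$ be the Taylor polynomial of $\Pi_T^{-1}$ of degree $j-d$, and put $\Delta=(P-\Pi_T^{-1})\Pi_T$. The norms of the coefficients of $\Delta$ sum to $O(\epsilon_j)$, and
\[
P(L)A(L)y_t=u_t+\Delta(L)u_t .
\]
This is a VAR of order $j$ with bounded coefficients. Iterating it $h$ times and rotating gives
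\[
y_{1,t+h}=\theta'X_{t,j}+\sum_{i=1}^h\psi_{h-i}'\{u_{t+i}+\Delta(L)u_{t+i}\},\qquad J_j\theta=\psi_h,
\]
where $\sum_i\psi_i'z^i=\nu_1'\{P(z)A(z)\}^{-1}$. Since $A^{-1}\Pi_T=(PA)^{-1}(I_K+\Delta)$, we have $\psi_i-\beta_{i,T}=O(\epsilon_j)$ for $i\le h$. Now drop the terms in $\Delta$, and replace each $\psi_i$ by $\beta_{i,T}$, including in the first block of $\theta$. The altered coefficients multiply only $\xi_t$ and the $u_{t+i}$, so the total change is $O(\epsilon_j)$ in $L^8$.
\end{proof}

By these moment bounds, adding or deleting a bounded number of dates has a negligible effect on the sums below, and we do so freely. We also use the following inequality. If $i$ is an integer and $f_t$ is $\F_{t+i-1}$-measurable, the terms $f_t\otimes u_{t+i}$ are orthogonal. H\"older's inequality then gives
\begin{equation}\label{eq:M}
\Bigl\|T^{-1/2}\sum_tf_t\otimes u_{t+i}\Bigr\|_2\le\|u_0\|_8\,\|f\|_{8/3,T}.
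\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hac}]
We first choose a nonsingular transformation $F_t$ of the first-step regressors. If $p_0\le p$, take $F_t=X_{t,p_0}=RX_t$, with $RR'\succeq I$. Its Gram matrix $T^{-1}\sum_tF_tF_t'$ is $R\check\Sigma_{p,p}R'+o_p(1)$. Otherwise $p=d$ and $p_0=d+1$, and we take $F_t=(\widetilde u_t',X_{t-1}')'$. Its Gram matrix is $\diag(\Sigma_u,\check\Sigma_{p,p})+o_p(1)$, by $\|\widetilde u_t-u_t\|_8\to0$, the ergodic theorem and \eqref{eq:M}. In both cases the inverse is $O_p(1)$, by the bound on $\check\Sigma_{p,p}$ in Assumption~\ref{as:ns}.

Put $\delta_T=T^{-1/2}+\epsilon_{p_0}$. By Lemma~\ref{lem:reg} and \eqref{eq:M},
\[
\widehat e_t-e_t=r_{t,p_0}-\widehat\gamma'F_t,\qquad
\widehat\gamma=\Bigl(\sum_tF_tF_t'\Bigr)^{-1}\sum_tF_t(e_t+r_{t,p_0})=O_p(\delta_T).
\]
Hence $T^{-1}\sum_t|Z_t(\widehat e_t-e_t)|^2=O_p(\delta_T^2)$, while $T^{-1}\sum_t|Z_te_t|^2=O_p(1)$. The Cauchy--Schwarz inequality gives $\max_j|H_q\widehat\Gamma(j)H_q'-\Gamma_T(j)|=O_p(\delta_T)$. Replacing $\widehat e_t$ by $e_t$ therefore changes $\Omega_T$ by $O_p(b_T\delta_T)=o_p(1)$.

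For $j\ge h$, the matrix $Z_tZ_{t-j}'e_{t-j}$ is $\F_t$-measurable and bounded in $L^{8/3}$. So \eqref{eq:M} gives $\|\Gamma_T(j)\|_2\le CT^{-1/2}$ uniformly in such $j$, and these lags contribute $O_p(b_TT^{-1/2})=o_p(1)$ in total. For $|j|<h$, $\Gamma_T(j)$ is bounded in $L^1$ and $k(j/b_T)\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lim}]
(i) The matrices $S_T$ and $\Gamma_T(j)$ are bounded in $L^1$, and Lemma~\ref{lem:hac} covers $\Omega_T$. By Lemma~\ref{lem:reg}(ii) and $T^{1/2}\epsilon_p\to0$,
\[
v_T=T^{-1/2}\sum_tZ_te_t+o_p(1),
\]
which is tight by \eqref{eq:M}.

(ii) If $k$ is not persistent, then $|\rho_k|$ stays away from one, $\tau_k$ converges, and
\[
y_{k,t}=(1-\rho_kL)^{-1}\xi_{k,t}+\rho_k^t\{y_{k,0}-(1-\rho_kL)^{-1}\xi_{k,0}\}.
\]
The last term tends to zero in $\|\cdot\|_{8,T}$. Up to such terms, \eqref{eq:ma} shows that $X_t^0$ and $Z_t^0$ are moving averages of $u_t,u_{t-1},\dots$ with convergent, geometrically dominated coefficients. Let $X_t^*$ and $Z_t^*$ be the moving averages with the limiting coefficients, and put $e_t^*=\sum_{i=1}^h\beta_{h-i}^{*\prime}u_{t+i}$. These processes do not depend on $T$, they are jointly stationary and ergodic, and
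\[
\|X^0-X^*\|_{8,T}+\|Z^0-Z^*\|_{8,T}+\|e-e^*\|_{8,T}\to0 .
\]
We may substitute them, with error $o_p(1)$, in $S_T$ and $\Gamma_T(j)$ by H\"older's inequality, and in $T^{-1/2}\sum_tZ_t^0e_t$ by \eqref{eq:M}. The ergodic theorem and Lemma~\ref{lem:hac} then give the limits
\[
S_0=\E X_t^*Z_t^{*\prime},\qquad\Omega_0=\sum_{|j|<h}\E Z_t^*Z_{t-j}^{*\prime}e_t^*e_{t-j}^* .
\]
Since $\E(e_t^*\mid\F_t)=0$, the score $Z_t^*e_t^*$ has mean zero and no autocovariance at lags $h$ or more. Thus $\Omega_0$ is the limiting variance of $T^{-1/2}\sum_tZ_t^*e_t^*$. Up to a bounded number of end terms, $\sum_tZ_t^*e_t^*$ equals $\sum_t\mu_t$, where
\[
\mu_t=\Bigl(\sum_{i=1}^hZ_{t-i}^*\beta_{h-i}^{*\prime}\Bigr)u_t
\]
are stationary, ergodic, square-integrable martingale differences. So $\E\mu_t\mu_t'=\Omega_0$, and the martingale central limit theorem applies.

(iii) By the substitution above, it suffices to treat $T^{-1}\sum_t\bar y_{t-j}X_t^{*\prime}$ and $T^{-1}\sum_t\bar y_{t-j}Z_t^{*\prime}$ for fixed $j\ge0$. The moving averages have summable coefficients and $\|\bar y_t\|_8\le C$. By dominated convergence, it is enough to show that $T^{-1}\sum_t\bar y_{t-j}u_{t-i}'\to0$ in $L^1$ for each fixed $i\ge0$. For persistent $k$,
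\[
\tau_k^{-1/2}y_{k,t-j}=\rho_k^{i+1}\tau_k^{-1/2}y_{k,t-j-i-1}+\tau_k^{-1/2}\sum_{\ell=0}^{i}\rho_k^\ell\xi_{k,t-j-\ell}.
\]
The first term is $\F_{t-i-1}$-measurable and contributes $O(T^{-1/2})$ by \eqref{eq:M}. The second contributes $O(\tau_k^{-1/2})$, and $\tau_k\to\infty$ because $|\rho_k|\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}

\begin{proof}
Apply Theorem~\ref{th:two} with $s=p-d$, all $\Phi_j$ and $\Theta_j$ equal to zero, and $\bar\zeta=1$. Then $\beta_{h,T}=\beta_h$ and $b_TT^{-2\bar\zeta}\to0$, so both choices of $p_0$ are covered.
\end{proof}

\end{document}
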